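# A Tight Asymptotic Limit on Pooled Decomposition Bounds for the Network Revenue Management Problem with Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods bound the optimal expected revenue of an airline network by a sum of one-dimensional dynamic programs, one for each flight leg. We ask how far this idea can be taken. We allow any number of one-dimensional programs, each tracking any linear combination of the remaining capacities, with arbitrary reward allocations and concave terminal values. Demand is stationary, and the capacities grow in proportion to the horizon $\tau$. We consider instances where the gap between the deterministic linear program and the optimal expected revenue has order $\sqrt\tau$. Suppose that there are $G$ logit customer types with disjoint consideration sets and no-purchase probabilities of at least $1/2$. On $n$ parallel flight legs, we show that the worst-case asymptotic share of the gap closed by the best such decomposition is $\Theta(1/\sqrt{\min\{G,n\}+\ln n})$. On general networks with any number of types, it is $\Theta(1/\sqrt n)$. In contrast, decompositions by flight legs, including the piecewise-linear bound, may close a vanishing share with only two legs. The proofs relate the gain from decomposition to the widest zonotope inside the set of optimal bid prices.

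Keywords: Network revenue management; customer choice; decomposition; zonotopes.

---

An airline that wants to judge its booking policy needs an upper bound on the optimal expected revenue. When customers choose among itineraries, the standard bound is the deterministic linear program of Gallego, Iyengar, Phillips and Dubey (2004) and Liu and van Ryzin (2008). If the horizon has $\tau$ periods and the capacities are proportional to $\tau$, then this bound can be too large by an amount of order $\sqrt\tau$.

Kunnumkal and Topaloglu (2010) tighten the bound through a method called AP decomposition. They divide each fare among the flight legs, penalize disagreement between the legs, and optimize the allocations and the penalties. They note that any decomposition into single-leg problems may suffer from a *capacity decoupling effect*, since these problems cannot coordinate their decisions.

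Their construction suggests a way to reduce this effect. It lets every leg hold a share of every fare, and it lets an itinerary use several units of a leg. Nothing in it requires a leg to be an actual flight. We could add a fictitious leg that holds the total capacity of two parallel flights, or one that tracks the imbalance between them, and each subproblem would still have a scalar state. We call such fictitious legs *pools*.

In this paper, we ask how much of the capacity decoupling effect survives when every possible pool is available. We measure a bound by the share of the gap between the linear program and the optimal expected revenue that it closes as $\tau\to\infty$, for a fixed network with stationary demand. The answer depends on the polytope of optimal bid prices. The gap is governed by the Gaussian width of this polytope. The part that pools can close is governed by the largest Gaussian width of a zonotope, that is, a sum of line segments, inside it.

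Several papers study decompositions by flight legs. Topaloglu (2009) develops the Lagrangian relaxation for independent demand. Kunnumkal and Talluri (2019) strengthen AP decomposition by using one multiplier for each offer set, and show that the result is as tight as the separable piecewise-linear approximation. Kunnumkal and Talluri (2016) show that the latter improves on the linear program by at most a factor of two. To our knowledge, this is the closest earlier limit on choice-based decomposition. It concerns separable bounds and does not address the share of the gap that they close.

There is also work that goes beyond separability. Zhang and Cooper (2005) pool inventories to obtain bounds for parallel flights. Adelman, Barz and Olivares-Nadal (2025) use functions of linear combinations of the capacities in an approximate linear program. Zhang (2011) combines single-leg value functions through a minimum, and Laumer and Barz (2023) use functions of several resources. Our limit concerns additive decompositions and makes no claim about the last three methods.

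The Gaussian description of the gap itself is not new. Reiman and Wang (2008) analyze a policy that re-solves once, late in the horizon, and we borrow this device. For a single logit model, Li, Wang and Zhang (2026) give a Gaussian-smoothed benchmark within a constant of the optimal revenue. They also point out that offer sets tied in the linear program can differ in variance. Our estimates of the optimal revenue are coarser versions of these ideas, included for completeness. On the geometric side, comparing a symmetric body with its inscribed zonotopes is related to the Gaussian average property of Casazza and Nielsen (1997). One of our examples uses the subspaces of Kashin (1977) in the spirit of Figiel and Johnson (1980).

Our contributions are as follows. 1) For a general choice model, we show that no pooled decomposition improves on the linear program by more than $(\kappa_1+o(1))\sqrt\tau$, where $\kappa_1$ is the zonotope width above. The number of pools and all of their data may depend on $\tau$. 2) Consider the logit model with $G$ disjoint consideration sets, no-purchase probabilities of at least $p$, and a gap of order $\sqrt\tau$. We show that at most $n+1$ pools close a share $\Omega(\sqrt{p/n})$ on any network with $n$ legs, and a share $\Omega(\sqrt{p/(\min\{G,n\}+\ln n)})$ on parallel legs. 3) We construct instances on parallel legs with $p=1/2$ that match both guarantees up to absolute constants. 4) We give a two-leg instance where two pools asymptotically close more than 92% of the gap, while the piecewise-linear bound closes a vanishing share.

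Section 1 formulates the problem and Section 2 defines pooled decompositions. Section 3 compares the bounds in terms of Gaussian widths. Section 4 proves the guarantees and Section 5 gives the matching examples.

# 1 Problem Formulation

There are $n$ flight legs and a finite set $\mathcal J$ of itineraries. Itinerary $j$ has revenue $r_j\ge0$ and consumption vector $a_j\in\mathbb Z_+^n$. The legs are *parallel* if each $a_j$ is a coordinate vector $e_i$. There are $\tau$ periods and the initial capacities are $\tau c$, where $c$ is fixed and has positive components. Capacities need not be integers. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm.

If we offer $S\subset\mathcal J$ in a period, then at most one itinerary is sold. It is itinerary $j$ with probability $P_j(S)$, which is positive exactly when $j\in S$. Let $A$ be the random consumption vector in a period, with $A=0$ if there is no sale. We put $R(S)=\sum_jP_j(S)r_j$ and $Q(S)=\mathbb E_SA$. The value functions satisfy $V_{\tau+1}=0$ and

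$$V_t(x)=\max_{S:\ a_j\le x\ \forall j\in S}\big\{R(S)+\mathbb E_SV_{t+1}(x-A)\big\}.$$

The optimal expected revenue is $Z_{OPT}=V_1(\tau c)$.

We extend functions of $S$ linearly to probability distributions $h$ over offer sets. The deterministic linear program and its dual are

$$\Phi(c)=\max_h\{R(h):Q(h)\le c\}=\min_{\pi\ge0}\Big\{\pi\cdot c+\max_S\,[R(S)-\pi\cdot Q(S)]\Big\}.$$

We let $z=\Phi(c)$ and $Z_{LP}=\tau z$, and we fix an optimal solution $h^*$. The set of optimal bid prices is

$$F=\{\pi\ge0:\Delta_S(\pi)\ge0\ \ \forall S\},\qquad \Delta_S(\pi)=z-R(S)+\pi\cdot(Q(S)-c).$$

It is a polytope, because the constraint for the empty set reads $\pi\cdot c\le z$. Let $\sigma_K(y)=\max_{\pi\in K}\pi\cdot y$. Linear programming sensitivity gives

$$\Phi(c-y)=z-\sigma_F(y)\quad\text{for all sufficiently small }y.\tag{1}$$

Let $D$ be the linear span of $F-F$, and fix $\pi^\circ$ in the relative interior of $F$. Let $\mathcal S^*$ consist of the sets $S$ for which $\Delta_S$ vanishes on $F$. Every other set has $\Delta_S(\pi^\circ)>0$. By complementary slackness, $h^*$ is supported on $\mathcal S^*$. The definition of $\Delta_S$ gives

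$$w\cdot Q(S)=w\cdot c\qquad\forall\,w\in D,\ S\in\mathcal S^*.\tag{2}$$

Some of our results use the *logit model*. Here, the itineraries are partitioned into sets $\mathcal J_1,\dots,\mathcal J_G$, and a customer of type $g$ arrives with probability $\lambda_g>0$. Itinerary $j$ has preference weight $\theta_j>0$. Writing $\theta(S)=\sum_{j\in S}\theta_j$, we have

$$P_j(S)=\frac{\lambda_g\theta_j}{1+\theta(S\cap\mathcal J_g)}\qquad\text{for }j\in S\cap\mathcal J_g.$$

The smallest no-purchase probability is $p=\min_g1/(1+\theta(\mathcal J_g))$.

# 2 Decomposing the Problem by Pools of Capacity

A *pooled decomposition* consists of finitely many pools. Pool $k$ has a weight vector $w_k\in\mathbb R^n$, real rewards $\rho_{kt}(S)$ and a concave terminal function $f_k:\mathbb R\to\mathbb R\cup\{-\infty\}$. We require

$$\sum_k\rho_{kt}(S)=R(S)\quad\forall\,t,S,\qquad\qquad\sum_kf_k(w_k\cdot x)\ge0\quad\forall\,x\in\mathbb R^n_+.\tag{3}$$

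Each pool solves a dynamic program with a scalar state,

$$v_{kt}(u)=\max_{S\subset\mathcal J}\big\{\rho_{kt}(S)+\mathbb E_S\,v_{k,t+1}(u-w_k\cdot A)\big\},\qquad v_{k,\tau+1}=f_k.\tag{4}$$

We let $W_t(x)=\sum_kv_{kt}(w_k\cdot x)$. The upper bound argument of Kunnumkal and Topaloglu (2010) carries over.

**Proposition 1** *For all $x\ge0$, $t\le\tau$ and $S$, we have $W_t(x)\ge R(S)+\mathbb E_SW_{t+1}(x-A)$ and $W_t(x)\ge V_t(x)\ge0$.*

**Proof** Using the same set $S$ in every pool gives the first inequality. The second follows by induction, since $W_{\tau+1}\ge0$ on $\mathbb R_+^n$. □

Let $Z_{PD}$ be the infimum of $W_1(\tau c)$ over all pooled decompositions. A single pool with weight $\pi\in F$ and terminal function $f(u)=u$ has value $Z_{LP}$. Therefore, $Z_{OPT}\le Z_{PD}\le Z_{LP}$.

To recover AP decomposition, we take $w_i=e_i$, let $f_i$ equal zero on $[0,\infty)$ and $-\infty$ elsewhere, and set
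$$\rho_{it}(S)=\sum_j\alpha_{ijt}P_j(S)+\sum_{j\in S}\beta_{ijt}.$$
Here, $\alpha$ and $\beta$ are the revenue allocations and the penalty parameters. Allowing arbitrary rewards gives the relaxation of Kunnumkal and Talluri (2019). We call a decomposition *leg-based* if all of its weights are coordinate vectors. Other nonnegative weights with the same terminal function give redundant legs with group reservations. The value functions of such legs need not be concave, and we do not assume that they are.

We now define the quantities that govern the bounds. Let $\Sigma$ be the covariance matrix of $A$ when the offer set is drawn from $h^*$, and let $\xi\sim N(0,\Sigma)$. The *Gaussian width* of a compact convex set $K$ is $\omega(K)=\mathbb E\,\sigma_K(\xi)$. It is translation invariant and additive over sums of sets. A *zonotope* with $m$ generators is a set of the form $\hat\pi+\sum_{k=1}^m[-w_k,w_k]$. We put

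$$\kappa=\omega(F),\qquad\kappa_1=\sup\{\omega(\mathcal Z):\mathcal Z\subset F\text{ is a zonotope}\}.$$

Lastly, let $\nu$ be the largest number in $[0,1]$ such that

$$\operatorname{Var}_S(w\cdot A)\ge\nu\,w^\top\Sigma w\qquad\forall\,w\in D,\ S\in\mathcal S^*.\tag{5}$$

In particular, $\nu=1$ when $\mathcal S^*$ contains a single set.

# 3 Comparing the Bounds Through Gaussian Widths

In this section, $C$ denotes a constant that may change from line to line. The constants and the $o(\cdot)$ terms may depend on the instance and on objects that a statement fixes before $\tau$. They are uniform over policies and decompositions.

## 3.1 Improvements That Pools Can Achieve

For any rule that chooses offer sets $S_1,\dots,S_\tau$ based on the past, feasible or not, we let $M=\sum_t(A_t-Q(S_t))$. The next lemma shows that such a rule cannot suppress this noise without paying for it.

**Lemma 2** *Fix a nonempty compact convex set $K\subset D$ and $\varepsilon>0$. For all large $\tau$, every rule satisfies*
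$$\mathbb E\Big[\sigma_K(M)+\varepsilon\sum_t\Delta_{S_t}(\pi^\circ)\Big]\ge\sqrt{\nu\tau}\,\omega(K)-C\tau^{1/3}.$$

**Proof** We use Lindeberg's replacement argument. Let $\gamma$ be a standard normal vector independent of $\xi$, and let
$$\psi_t(y)=\mathbb E\,\sigma_K\big(y+\sqrt{\nu(\tau-t)}\,\xi+\tau^{1/3}\gamma\big).$$
Since $\sigma_K$ is Lipschitz, the second and third derivatives of $\psi_t$ are bounded by $C\tau^{-1/3}$ and $C\tau^{-2/3}$. The function $\psi_t$ is convex and depends only on the projection of $y$ onto $D$. Its Hessian is therefore positive semidefinite with range in $D$.

Let $M_t$ be the partial sums of $M$, and let $\Sigma_S$ be the covariance matrix of $A$ under $S$. We have $\psi_{t-1}(y)=\mathbb E\,\psi_t(y+\sqrt\nu\,\xi)$. By Taylor's theorem, given the past and $S_t$, the expectation of $\psi_t(M_t)-\psi_{t-1}(M_{t-1})$ is at least
$$\tfrac12\operatorname{tr}\big[\nabla^2\psi_t(M_{t-1})\,(\Sigma_{S_t}-\nu\Sigma)\big]-C\tau^{-2/3}.$$
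If $S_t\in\mathcal S^*$, then the first term is nonnegative by (5). Otherwise, it is at least $-C\tau^{-1/3}\ge-\varepsilon\Delta_{S_t}(\pi^\circ)$ for large $\tau$. We sum over $t$ and use $\psi_0(0)\ge\sqrt{\nu\tau}\,\omega(K)$ and $\psi_\tau\le\sigma_K+C\tau^{1/3}$. □

The next proposition turns each generator of a zonotope into a pool.

**Proposition 3** *(a) We have $Z_{LP}-Z_{OPT}\ge(\sqrt\nu\,\kappa-o(1))\sqrt\tau$.*

*(b) Fix a zonotope $\mathcal Z\subset F$ with $m\ge1$ generators and $\varepsilon\in(0,1)$. There is a decomposition with $m+1$ pools, whose data depend on neither $t$ nor $\tau$, such that, for large $\tau$,*
$$W_1(\tau c)\le Z_{LP}-(1-\varepsilon)\sqrt{\nu\tau}\,\omega(\mathcal Z)+C\tau^{1/3}.$$
*Consequently, $Z_{LP}-Z_{PD}\ge(\sqrt\nu\,\kappa_1-o(1))\sqrt\tau$.*

**Proof** Let $F_\varepsilon=\varepsilon\pi^\circ+(1-\varepsilon)F$. On this set, we have $\Delta_S(\pi)\ge\varepsilon\Delta_S(\pi^\circ)$.

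(a) A feasible policy has $\sum_tA_t\le\tau c$, so that $\sum_t(Q(S_t)-c)\le-M$. On every sample path and for every $\pi\in F_\varepsilon$, the definition of $\Delta_S$ gives
$$\sum_tR(S_t)\le\tau z-\varepsilon\sum_t\Delta_{S_t}(\pi^\circ)-\pi\cdot M.$$
We minimize over $\pi$, take expectations and apply Lemma 2 with $K=F_\varepsilon-\pi^\circ$. Since $\mathbb EM=0$ and $\omega(K)=(1-\varepsilon)\kappa$, the result follows by letting $\varepsilon\to0$.

(b) Write $\varepsilon\pi^\circ+(1-\varepsilon)\mathcal Z=\hat\pi+\sum_{k=1}^m[-w_k,w_k]$. This zonotope lies in $F_\varepsilon$, so that $w_k\in D$. We choose charges $\chi_k(S)$ that satisfy

$$\chi_k(S)\ge|w_k\cdot(Q(S)-c)|+\frac\varepsilon m\Delta_S(\pi^\circ),\qquad\sum_{k=1}^m\chi_k(S)\le\Delta_S(\hat\pi).\tag{6}$$

Taking equality in the first condition works, because the minimum of $\Delta_S$ over the zonotope is $\Delta_S(\hat\pi)-\sum_k|w_k\cdot(Q(S)-c)|\ge\varepsilon\Delta_S(\pi^\circ)$.

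Pool $k\ge1$ has weight $w_k$, reward $-\chi_k(S)$ and terminal function $-|u|$. Pool $0$ has weight $\hat\pi$, reward $R(S)+\sum_k\chi_k(S)$ and terminal function $u$. The terminal functions add up to $\hat\pi\cdot x-\sum_k|w_k\cdot x|$. This is the minimum of $\pi\cdot x$ over a subset of $F$, so (3) holds.

The value of pool $0$ is $\tau\max_S\{z-\Delta_S(\hat\pi)+\sum_k\chi_k(S)\}\le\tau z$. The final state of pool $k\ge1$ is $-w_k\cdot M-\sum_tw_k\cdot(Q(S_t)-c)$. By (6), its total payoff is at most
$$-|w_k\cdot M|-\frac\varepsilon m\sum_t\Delta_{S_t}(\pi^\circ).$$
We apply Lemma 2 with $K=[-w_k,w_k]$ and add over $k$. □

## 3.2 A Limit on All Pooled Decompositions

For the converse, we first show that a useful decomposition has concave minorants at a late period. We then build a zonotope from their slopes. Let

$$s=\lfloor\tau^{3/4}\rfloor,\qquad t_0=\tau-s+1,\qquad b_0=\tau^{2/5},\qquad b_1=\tau^{3/5},\qquad b_2=\tau^{2/3}.$$

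These scales satisfy $\sqrt s\ll b_0\ll\sqrt\tau\ll b_1\ll b_2\ll s$. The mean state at period $t_0$ under $h^*$ is $\bar x=\tau c-(\tau-s)Q(h^*)$, and $sc\le\bar x\le\tau c$. We call a quantity *negligible* if it vanishes faster than every power of $1/\tau$.

**Lemma 4** *Let $\tau$ be large. For $|y|\le b_2$, we have $V_{t_0}(\bar x-y)\ge sz-\sigma_F(y)-Cb_0$. Moreover, for any pooled decomposition with $W_1(\tau c)\le\tau z$, there are convex functions $\varphi_k:\mathbb R\to\mathbb R\cup\{+\infty\}$ such that $\varphi(y)=\sum_k\varphi_k(w_k\cdot y)$ satisfies*

$$sz-W_{t_0}(\bar x-y)-1\le\varphi(y)\le\sigma_F(y)+Cb_0\qquad\forall\,|y|\le b_2.\tag{7}$$

**Proof** Fix $y$ with $|y|\le b_2$, and let $x=\bar x-y$. Let $h_y$ solve the linear program with capacities $c-(y+nb_0\mathbf 1)/s$. By (1),

$$sR(h_y)\ge sz-\sigma_F(y)-Cb_0,\qquad x-sQ(h_y)\ge nb_0\mathbf 1.\tag{8}$$

If we draw offer sets from $h_y$ in the last $s$ periods, then the Azuma–Hoeffding inequality shows that an infeasible set is drawn with negligible probability. This proves the first claim. We prove the second in three steps.

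*Step 1: The data of the decomposition are polynomially bounded.* Let $B=\{x':0\le x'\le2\tau c\}$ and $I_k=\{w_k\cdot x':x'\in B\}$. By (3), $f_k$ is finite on $I_k$. Let $\ell_k$ be an affine function that majorizes $f_k$ on $I_k$ and agrees with it at the midpoint $w_k\cdot\tau c$. Denote its slope by $\ell_k'$, and let $E_k=\max_{I_k}(\ell_k-f_k)$.

The affine function $L(x')=\sum_k\ell_k(w_k\cdot x')$ satisfies
$$0\le\sum_k(\ell_k-f_k)(w_k\cdot x')\le L(x')\qquad\forall\,x'\in B.$$
Offering nothing shows that $L(\tau c)=W_{\tau+1}(\tau c)\le W_1(\tau c)\le\tau z$. Since $\tau c$ is the center of $B$, we get $L\le2\tau z$ on $B$. Each $E_k$ is attained at the image of a vertex of $B$. Summing over the vertices gives $\sum_kE_k\le2^{n+1}\tau z$.

Next, let
$$H_{kt}=\max_S\{\rho_{kt}(S)-\rho_{kt}(\varnothing)-\ell_k'\,w_k\cdot Q(S)\}\ge0.$$
Pool $k$ may offer a maximizing set at period $t$ and nothing at the other periods. Hence,
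$$v_{k1}(w_k\cdot\tau c)\ge\sum_{t'}\rho_{kt'}(\varnothing)+\ell_k(w_k\cdot\tau c)+H_{kt}-E_k.$$
Adding over $k$ gives $\sum_kH_{kt}\le\tau z+\sum_kE_k$. Therefore,

$$\sum_k\Big(E_k+\sum_tH_{kt}\Big)\le C\tau^2.\tag{9}$$

*Step 2: The concave functions.* Let $\zeta$ be uniform on the $2n$ points $\pm nb_0e_i$, and define
$$\hat v_k(u)=\sup_h\Big\{\sum_{t\ge t_0}\rho_{kt}(h)+\mathbb E\,f_k\big(u-s\,w_k\cdot Q(h)+w_k\cdot\zeta\big)\Big\}.$$
The supremum is over those $h$ for which all $2n$ arguments of $f_k$ lie in $I_k$, and it is $-\infty$ if there are none. The objective is jointly concave in $(u,h)$ and bounded above on a convex feasible set, so $\hat v_k$ is concave and never $+\infty$. By (8), we have $x-sQ(h_y)+\zeta\in B$. Using $h_y$ in every pool and noting (3), we obtain

$$\sum_k\hat v_k(w_k\cdot x)\ge sz-\sigma_F(y)-Cb_0.\tag{10}$$

*Step 3: These functions are nearly minorants.* We claim that

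$$v_{kt_0}(w_k\cdot x)\ge\hat v_k(w_k\cdot x)-\epsilon_\tau\Big(E_k+\sum_tH_{kt}\Big)\tag{11}$$

for a negligible $\epsilon_\tau$ that does not depend on the pool. This is immediate if $w_k=0$. Otherwise, let $u=w_k\cdot x$ and take any $h$ admissible for $\hat v_k(u)$. Put $u'=u-s\,w_k\cdot Q(h)$ and $\beta=b_0|w_k|_1$. The points $u\pm\beta$ lie in $I_k$ because $x+[-b_0,b_0]^n\subset B$. The points $u'\pm\beta$ lie in $I_k$ because $h$ is admissible and $n\max_i|w_{ki}|\ge|w_k|_1$.

Let the pool draw its offer sets from $h$ until the running sum of $w_k\cdot(Q(h)-A_t)$ exceeds $\beta/2$ in absolute value, and offer nothing afterwards. Let $X$ be the stopped sum. Its increments are at most $C|w_k|_1$ in absolute value, so $\mathbb EX=0$ and $|X|\le\beta$. The probability of stopping early is at most $\epsilon_\tau=2\exp(-b_0^2/(Cs))$.

Suppose that $i$ periods remain when the pool stops. Its final state is $u'+X+i\,w_k\cdot Q(h)$. This point is within $\beta$ of the segment from $u'$ to $u$, so it lies in $I_k$. In computing the expected payoff, we may replace the reward in each active period by $\rho_{kt}(h)$. If $i=0$, the payoff is then $\sum_{t\ge t_0}\rho_{kt}(h)+f_k(u'+X)$. If $i>0$, it falls short of this quantity by at most $E_k+\sum_tH_{kt}$, because $\ell_k-E_k\le f_k\le\ell_k$ on $I_k$. Finally, concavity gives
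$$\mathbb Ef_k(u'+X)\ge\tfrac12f_k(u'-\beta)+\tfrac12f_k(u'+\beta)\ge\mathbb Ef_k(u'+w_k\cdot\zeta).$$
The last step is Jensen's inequality, since $w_k\cdot\zeta$ is distributed as a random sign times an independent nonnegative variable with mean $\beta$. This proves (11).

We let $\varphi_k(u)=-\hat v_k(w_k\cdot\bar x-u)$ and add the constant $sz$ to one of these functions. Then (9), (10) and (11) give (7). □

The next proposition is the general limit.

**Proposition 5** *(a) We have $Z_{LP}-Z_{OPT}\le(\kappa+o(1))\sqrt\tau$.*

*(b) We have $Z_{LP}-Z_{PD}\le(\kappa_1+o(1))\sqrt\tau$.*

*(c) If $F$ contains no segment of positive length parallel to a coordinate axis, then every leg-based decomposition has $W_1(\tau c)\ge Z_{LP}-o(\sqrt\tau)$.*

**Proof** Draw offer sets from $h^*$ in the periods before $t_0$, ignoring the capacities, and let $Y=\sum_{t<t_0}(A_t-Q(h^*))$. Let $\mathcal E$ be the event that all partial sums of $Y$ have norm at most $b_1$. Its complement has negligible probability. The vectors $Y/\sqrt\tau$ converge in distribution to $\xi$ and have bounded second moments, so they converge in the Wasserstein distance of order one. Therefore, uniformly over $K$ in any fixed ball,

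$$\mathbb E[\sigma_K(Y);\mathcal E]=(\omega(K)+o(1))\sqrt\tau.\tag{12}$$

Consider the policy that follows the draws until one is infeasible and offers nothing afterwards. On $\mathcal E$, the capacities stay above $sc-b_1\mathbf 1$, so the policy reaches $\bar x-Y$. Thus,
$$Z_{OPT}\ge(\tau-s)z+\mathbb E[V_{t_0}(\bar x-Y);\mathcal E]-o(1).$$
Part (a) follows from Lemma 4 and (12).

For the other parts, we may assume that $W_1(\tau c)\le\tau z$. We apply Proposition 1 along the same policy and use (7) to get

$$W_1(\tau c)\ge\tau z-\mathbb E[\varphi(Y);\mathcal E]-2.\tag{13}$$

For each pool with $w_k\ne0$, the function $\varphi_k$ is finite on $[-b_2|w_k|,b_2|w_k|]$ by (7). For these pools, define
$$d_k^\pm=\frac{\varphi_k(\pm b_1|w_k|)-\varphi_k(0)}{\pm b_1|w_k|},\qquad\mathcal Z=\sum_k[d_k^-w_k,\ d_k^+w_k],\qquad\Lambda=\sum_k(d_k^+-d_k^-)|w_k|.$$
By convexity, $\varphi_k(u)-\varphi_k(0)$ lies between $d_k^-u$ and $d_k^+u$ when $|u|\le b_1|w_k|$. For other $u$, it is at least the larger of the two. Adding over $k$ gives

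$$\varphi(y)\le\varphi(0)+\sigma_{\mathcal Z}(y)\ \text{ if }|y|\le b_1,\qquad\varphi(y)\ge\varphi(0)+\sigma_{\mathcal Z}(y)-b_1\Lambda\ \text{ for all }y.\tag{14}$$

Let $\mu=\max\{0,-\varphi(0)\}$. For a unit vector $e$, we use (7) and (14) at $y=b_2e$ to obtain
$$\sigma_{\mathcal Z}(e)\le\sigma_F(e)+(Cb_0+\mu+b_1\Lambda)/b_2.$$
The sum of the left side over $e=\pm e_1,\dots,\pm e_n$ is $\sum_k(d_k^+-d_k^-)|w_k|_1\ge\Lambda$. Since $b_1/b_2\to0$, it follows that $\Lambda\le C(1+\mu/b_2)$. Substituting back, we get

$$\sigma_{\mathcal Z}(e)\le\sigma_F(e)+C(b_1+\mu)/b_2\qquad\forall\,|e|=1.\tag{15}$$

If $\mu>b_1$, then (14) and (15) give $\mathbb E[\varphi(Y);\mathcal E]\le-\mu/2+C(1+\mu/b_2)\sqrt\tau\le0$ for large $\tau$. In this case, (13) gives $W_1(\tau c)\ge\tau z-2$.

Suppose that $\mu\le b_1$. By (15), every point of $\mathcal Z$ is within $\epsilon=Cb_1/b_2$ of $F$. Since $\varphi(0)\le Cb_0$, relations (12), (13) and (14) yield
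$$W_1(\tau c)\ge\tau z-(\omega(\mathcal Z)+o(1))\sqrt\tau.$$
The orthogonal projection of $\mathcal Z$ onto the affine hull of $F$ lies in $\pi^\circ+(1+C\epsilon)(F-\pi^\circ)$, because $\pi^\circ$ is in the relative interior. Shrinking this projection toward $\pi^\circ$ gives a zonotope inside $F$ within Hausdorff distance $C\epsilon$ of $\mathcal Z$. Hence $\omega(\mathcal Z)\le\kappa_1+o(1)$, which proves (b).

For a leg-based decomposition, $\mathcal Z$ is an axis-parallel box. Any limit of such boxes as $\tau\to\infty$ is a box in $F$, and hence a point under the assumption in (c). By compactness, $\omega(\mathcal Z)\to0$ uniformly. □

Suppose that $\kappa>0$ and $\nu>0$. We define the *share of the gap closed* as
$$\Gamma(\tau)=\frac{Z_{LP}-Z_{PD}}{Z_{LP}-Z_{OPT}}.$$
Propositions 3 and 5 give

$$\sqrt\nu\,\frac{\kappa_1}\kappa\le\liminf_{\tau\to\infty}\Gamma(\tau)\le\limsup_{\tau\to\infty}\Gamma(\tau)\le\frac1{\sqrt\nu}\,\frac{\kappa_1}\kappa.\tag{16}$$

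When $\nu=1$, the share converges to exactly $\kappa_1/\kappa$.

## 3.3 Specializing to the Logit Model

We fix a set $S^\circ$ and define
$$u_g(\pi)=\frac{\sum_{j\in S^\circ\cap\mathcal J_g}\theta_j(r_j-\pi\cdot a_j)}{1+\theta(S^\circ\cap\mathcal J_g)},\qquad\bar u_g(y)=u_g(0)-u_g(y).$$
Thus, $\bar u_g(y)$ is the mean of $y\cdot A$ under $S^\circ$ for a customer of type $g$. For $j\in\mathcal J_g$, we let

$$\begin{aligned}
m_j(\pi)&=r_j-\pi\cdot a_j-u_g(\pi),&\delta_j(S)&=\theta_j\Big[\lambda_g-\sum_{l\in\mathcal J_g}P_l(S)\Big]-P_j(S)&&\text{if }j\in S^\circ,\\
m_j(\pi)&=u_g(\pi)-r_j+\pi\cdot a_j,&\delta_j(S)&=P_j(S)&&\text{if }j\notin S^\circ.
\end{aligned}$$

The numbers $\delta_j(S)$ are slacks in the sales-based formulation of Gallego, Ratliff and Shebalov (2015). They are nonnegative, and $\delta_j(S)>0$ exactly when $S$ and $S^\circ$ disagree about $j$.

Type $g$ contributes $\lambda_gu_g(\pi)-\sum_{j\in\mathcal J_g}P_j(S)(r_j-\pi\cdot a_j)$ to $\Delta_S(\pi)-\Delta_{S^\circ}(\pi)$. We substitute $r_j-\pi\cdot a_j=u_g\pm m_j$ and use the identity $u_g=\sum_{j\in S^\circ\cap\mathcal J_g}\theta_jm_j$ to get

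$$\Delta_S(\pi)=\Delta_{S^\circ}(\pi)+\sum_jm_j(\pi)\,\delta_j(S).\tag{17}$$

**Proposition 6** *Under the logit model, with $S^\circ\in\mathcal S^*$, the following hold.*

*(a) $F=\{\pi\ge0:\Delta_{S^\circ}(\pi)=0,\ m_j(\pi)\ge0\ \forall j\}$.*

*(b) We have $\nu\ge p$. If each $\mathcal J_g$ is a singleton, so that demand is independent, then $\nu=1$.*

*(c) The rewards in Proposition 3(b) can be taken as $\sum_j\alpha_{kj}P_j(S)$ with $\sum_k\alpha_{kj}=r_j$.*

**Proof** (a) The conditions are sufficient by (17). To see that $m_j\ge0$ is necessary, take the set that differs from $S^\circ$ only in $j$.

(b) Let $S\in\mathcal S^*$ and $w\in D$. If $S$ and $S^\circ$ disagree about $j\in\mathcal J_g$, then $m_j$ vanishes on $F$ by (17), so $w\cdot a_j=\bar u_g(w)$. Under $S$, conditional on type $g$, the variable $w\cdot A$ therefore has mean $\bar u_g(w)$ and variance
$$\frac{\bar u_g(w)^2+\sum_{j\in S\cap\mathcal J_g}\theta_j\,(w\cdot a_j-\bar u_g(w))^2}{1+\theta(S\cap\mathcal J_g)}.$$
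The numerator is the same for all $S\in\mathcal S^*$, and the denominator lies in $[1,1/p]$. Hence $\operatorname{Var}_S(w\cdot A)\ge p\operatorname{Var}_{S'}(w\cdot A)$ for all $S,S'\in\mathcal S^*$. Averaging over $S'$ drawn from $h^*$ and using (2) gives $\nu\ge p$. If $\mathcal J_g=\{j\}$, then $w\cdot a_j=\bar u_g(w)$ forces both sides to vanish. Under independent demand, the variance is thus the same for all $S\in\mathcal S^*$.

(c) In the notation of Proposition 3, let $m_{jk}=m_j(\hat\pi+w_k)-m_j(\hat\pi)$. By (17), we have $w_k\cdot(Q(S)-c)=\sum_jm_{jk}\delta_j(S)$. Since the zonotope lies in $F_\varepsilon$, we also have $m_j(\hat\pi)\ge\sum_k|m_{jk}|+\varepsilon m_j(\pi^\circ)$. Therefore, the charges
$$\chi_k(S)=\sum_j\Big[|m_{jk}|+\frac\varepsilon m\,m_j(\pi^\circ)\Big]\delta_j(S)$$
satisfy (6). They are affine in the purchase probabilities. The constant terms in the rewards cancel across the pools and can be dropped. □

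Under the logit model, the gap thus has order $\sqrt\tau$ exactly when $\kappa>0$. Part (c) shows that our construction needs only fixed revenue allocations and no penalty parameters.

To illustrate the gain from pools, consider two parallel legs with one itinerary each and a single customer type with $\lambda_1=1$. The fares are $3$ and $1$, both preference weights are $1/2$, and $c=(7/24,1/8)$. The sets $\{1\}$ and $\{1,2\}$ both earn the largest possible expected revenue of one. Offering them equally often uses exactly $c$. Complementary slackness shows that $F$ is the segment from $(0,0)$ to $(3,1)$, and $\mathcal S^*$ consists of these two sets.

For $w=(3,1)$, the variances of $w\cdot A$ under the two sets are $2$ and $3/2$. Hence $\nu=6/7$ and $\kappa_1=\kappa>0$. Since $\sqrt{6/7}>0.92$, two pools close more than 92% of the gap for large $\tau$. By Proposition 5(c), AP decomposition and the piecewise-linear bound close a vanishing share.

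# 4 Finding a Wide Zonotope

From here on, $C$ denotes an absolute constant and $\gamma$ a standard normal vector. We use two standard facts.

The first is the estimate of Gelfand widths due to Kashin (1977) and Garnaev and Gluskin (1984); see Theorem 1.1 in Foucart, Pajor, Rauhut and Ullrich (2010). For integers $1\le d<N$, let
$$\eta(N,d)=\min\big\{1,\sqrt{\ln(eN/d)/d}\big\}.$$
Every subspace of $\mathbb R^N$ of codimension at most $d$ contains a nonzero vector $v$ with $|v|\ge\eta(N,d)|v|_1/C$. Conversely, there is such a subspace on which $|v|\le C\eta(N,d)|v|_1$ for every $v$.

The second concerns intersections of slabs. Let $\mathcal K=\{x:|v_i\cdot x|\le t_i\ \forall i\}$ for finitely many vectors with $|v_i|\le1$ and numbers $t_i\ge2$. Then

$$\mathbb E\operatorname{dist}(\gamma,\mathcal K)\le2\Big(\sum_ie^{-t_i^2/2}\Big)^{1/2}.\tag{18}$$

Indeed, the inequality of Šidák (1967) gives
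$$\mathbb P\{\gamma\in\mathcal K\}\ge\prod_i\mathbb P\{|v_i\cdot\gamma|\le t_i\}\ge\prod_i\big(1-e^{-t_i^2/2}\big)\ge\exp\Big(-2\sum_ie^{-t_i^2/2}\Big).$$
Gaussian concentration for the 1-Lipschitz distance function gives $\mathbb P\{\gamma\in\mathcal K\}\le\exp(-[\mathbb E\operatorname{dist}(\gamma,\mathcal K)]^2/2)$. Comparing the two proves (18).

The next proposition gives the guarantees.

**Proposition 7** *(a) On any network with $n$ legs, $F$ contains a segment with Gaussian width at least $\kappa/(3\sqrt n)$.*

*(b) On $n$ parallel legs under the logit model with $G$ types, $F$ contains a zonotope with at most $n$ generators and Gaussian width at least $\kappa/(C\sqrt{\min\{G,n\}+\ln n})$.*

*Consequently, under the logit model with $\kappa>0$, we have $\liminf_\tau\Gamma(\tau)\ge\sqrt p/(3\sqrt n)$. If the legs are also parallel, then*
$$\liminf_{\tau\to\infty}\Gamma(\tau)\ge\frac{\sqrt p}{C\sqrt{\min\{G,n\}+\ln n}}.$$

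**Proof** The consequences follow from (16) and Proposition 6(b).

(a) Let $\varrho$ be the diameter of $F$ in the seminorm $\sqrt{y^\top\Sigma y}$. Then $\kappa\le\varrho\sqrt n$. A segment that attains the diameter has width $\varrho\,\mathbb E\max\{\gamma_1,0\}\ge\varrho/3$.

(b) Let $q=Q(h^*)$. If $q_i=0$, then $\pi_i=0$ throughout $F$, so we discard this coordinate and assume that $q>0$. Let $d=G+1$. If $n\le d$, then part (a) suffices, so we assume that $n>d$.

Put $q_0=1-\sum_iq_i$. Define $T:\mathbb R^n\to\mathbb R^{n+1}$ by $(Ty)_i=\sqrt{q_i}\,(y_i-q\cdot y)$ for $i=0,\dots,n$, with $y_0=0$. Since the legs are parallel, $|Ty|^2=y^\top\Sigma y$. Let $\pi(\gamma)$ be a measurable maximizer of $T\pi\cdot\gamma$ over $F$, and let $\bar\pi=\mathbb E\,\pi(\gamma)\in F$. Then

$$\kappa=\mathbb E\big[T(\pi(\gamma)-\bar\pi)\cdot\gamma\big].\tag{19}$$

For each leg $i$, consider the affine function $\pi_i$ and the functions $m_j(\pi)$ for the itineraries on this leg. All are nonnegative on $F$. Let $s_i$ be one that is smallest at $\bar\pi$, and give leg $i$ the *budget* $\beta_i=\sqrt{q_i}\,s_i(\bar\pi)$. The subspace
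$$E=\{y:c\cdot y=0,\ \bar u_g(y)=0\ \forall g\}$$
has codimension at most $d$. Moving along $y\in E$ leaves $\Delta_{S^\circ}$ unchanged, since $y\cdot Q(S^\circ)=\sum_g\lambda_g\bar u_g(y)$. It changes $m_j$ by $\pm y_i$, where $i$ is the leg of itinerary $j$. By Proposition 6(a),

$$y\in E\ \text{ and }\ \sqrt{q_i}\,|y_i|\le\beta_i\ \ \forall i\quad\Longrightarrow\quad\bar\pi+y\in F.\tag{20}$$

*Step 1: Spending the budgets.* We go through stages $N=n,n-1,\dots,d+1$, with $N$ legs active at stage $N$. By the first fact, there is a nonzero $y^N\in E$, supported on the active legs, such that $v^N=(\sqrt{q_i}\,y^N_i)_i$ satisfies $|v^N|\ge\eta(N,d)|v^N|_1/C$. This vector costs leg $i$ the amount $|v_i^N|$. We scale it by the largest factor that the remaining budgets allow, which may be zero. Some active leg then has no budget left. We label it $N$ and make it inactive. The legs that remain at the end get the labels $1,\dots,d$.

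By (20), the zonotope $\mathcal Z=\bar\pi+\sum_N[-y^N,y^N]$ lies in $F$. Hence $y^N\in D$, and (2) gives $q\cdot y^N=c\cdot y^N=0$, so that $|Ty^N|=|v^N|$. Each leg $i>d$ spends its entire budget at stages $N\ge i$, and $\eta(N,d)$ is nondecreasing in $N$. Therefore,

$$\omega(\mathcal Z)\ge\frac12\sum_N|v^N|\ge\frac1C\sum_{i>d}\eta(i,d)\,\beta_i.\tag{21}$$

*Step 2: Bounding $\kappa$ by the budgets.* Let $y=\pi(\gamma)-\bar\pi$. If $s_i=m_j$ for an itinerary of type $g(i)$, then
$$y_i=\pm\big[s_i(\pi(\gamma))-s_i(\bar\pi)\big]+\bar u_{g(i)}(y).$$
If $s_i=\pi_i$, then the same holds without the last term. We can thus write $Ty=x+x'$, where $x_i=\pm\sqrt{q_i}\,[s_i(\pi(\gamma))-s_i(\bar\pi)]$ for $i>d$ and $x_i=0$ otherwise. The remainder $x'$ lies in a fixed subspace $U$, spanned by $e_1,\dots,e_d$, the vector $(\sqrt{q_i})_{i=0}^n$ and the $G$ vectors $(\sqrt{q_i}\,\mathbf 1\{i>d,\ g(i)=g\})_i$. In particular, $\dim U\le2d$. Since $s_i(\pi(\gamma))$ is nonnegative with mean $s_i(\bar\pi)$, we have $\mathbb E|x_i|\le2\beta_i$.

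Let $\Pi$ be the orthogonal projection onto $U^\perp$, and let $t_i=2\sqrt{\ln(ei/d)}$ for $i>d$. Let $\gamma'$ be the point nearest to $\gamma$ with $|\Pi e_i\cdot\gamma'|\le t_i$ for all $i>d$. We have $\sum_{i>d}e^{-t_i^2/2}\le d/e^2$, so (18) gives $\mathbb E|\gamma-\gamma'|\le\sqrt d$. Now write
$$\gamma=\Pi\gamma'+\Pi(\gamma-\gamma')+(\gamma-\Pi\gamma).$$
The first term satisfies $Ty\cdot\Pi\gamma'=x\cdot\Pi\gamma'\le\sum_{i>d}t_i|x_i|$. The other two have expected norms of at most $\sqrt d$ and $\sqrt{2d}$. Since $|Ty|\le\varrho$, we obtain from (19) that
$$\kappa\le2\sum_{i>d}t_i\beta_i+3\sqrt d\,\varrho.$$

Finally, $t_i/\eta(i,d)=2\max\{\sqrt{\ln(ei/d)},\sqrt d\}\le C\sqrt{G+\ln n}$. Together with (21), this gives
$$\kappa\le C\sqrt{G+\ln n}\,\max\{\omega(\mathcal Z),\varrho/3\}.$$
Either $\mathcal Z$ or the segment in part (a) has the required width. □

By Propositions 3(b) and 6(c), these shares are attained, up to a constant factor, by at most $n+1$ pools with fixed revenue allocations.

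# 5 Matching Examples on Parallel Flight Legs

The next proposition shows that more pools and more general rewards cannot improve the order of the guarantees.

**Proposition 8** *For all $n\ge3$ and $G\ge1$, there is a logit instance with at most $n$ parallel legs, at most $G$ customer types, $p=1/2$ and $\kappa>0$ for which*
$$\limsup_{\tau\to\infty}\Gamma(\tau)\le\frac C{\sqrt{\min\{G,n\}+\ln n}}.$$

**Proof** We describe a family of instances and then pick two members.

*The family.* There are legs $0,1,\dots,N$ and $G'$ customer types, each arriving with probability $1/G'$. We are given a fare $r\ge3$ and probability vectors $b^1,\dots,b^{G'}\in\mathbb R^N$ with entries in $[1/(2N),2/N]$. Type $g$ has its own itinerary on each leg. The one on leg $i\ge1$ has fare $r$ and preference weight $b_i^g/2$. The one on leg $0$ has fare $1$ and preference weight $1/2$. Thus $p=1/2$. The capacities are $c_0=1$ and $c_i=\frac7{24G'}\sum_gb_i^g$ for $i\ge1$.

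Let $S^\circ$ contain all itineraries except those on leg $0$, and let $h^*$ offer $S^\circ$ and $\mathcal J$ equally often. This solution uses exactly $c_i$ on each leg $i\ge1$ and leaves slack on leg $0$. Consider bid prices with $\pi_0=0$, which we identify with vectors in $\mathbb R^N$. We have $u_g(\pi)=(r-b^g\cdot\pi)/3$. By (17), both $S^\circ$ and $\mathcal J$ maximize $R(S)-\pi\cdot Q(S)$ exactly when $u_g(\pi)=1$ for all $g$ and $r-\pi_i\ge1$ for all $i\ge1$. These conditions hold at $\pi=(r-3)\mathbf 1$. By complementary slackness, $h^*$ is optimal and

$$F=\{\pi\in[0,r-1]^N:b^g\cdot\pi=r-3\ \ \forall g\}.\tag{22}$$

For $y\in D$, we have $\sum_{i\ge1}c_iy_i=0$. Hence $y^\top\Sigma y=\sum_{i\ge1}c_iy_i^2$, which is within absolute constant factors of $|y|^2/N$. Gaussian width is monotone in the covariance matrix by Jensen's inequality. For subsets of $F$, the width $\omega$ is therefore within absolute constant factors of $\omega_0/\sqrt N$, where $\omega_0(K)=\mathbb E\,\sigma_K(\gamma)$. Since $\nu\ge1/2$, (16) shows that it suffices to bound $\omega_0(\mathcal Z)/\omega_0(F)$ for zonotopes $\mathcal Z=\hat\pi+\sum_k[-w_k,w_k]\subset F$. We use $\omega_0(\mathcal Z)\le\sum_k|w_k|$.

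*A simplex.* Take $G'=1$, $N=n-1$, $b^1=\mathbf 1/N$ and $r=3+2/N$. Then $F=\{\pi\ge0:\sum_i\pi_i=2\}$, so
$$\omega_0(F)=2\,\mathbb E\max_i\gamma_i\ge\sqrt{\ln n}/C.$$
Since $\mathcal Z$ lies in the nonnegative orthant, we have $\sum_k|w_{ki}|\le\hat\pi_i$. Thus $\omega_0(\mathcal Z)\le\sum_k|w_k|_1\le2$, and the share is asymptotically at most $C/\sqrt{\ln n}$.

*A section of a cube.* Take $G'\ge2$, $N=2G'$ and $r=5$. The first fact in Section 4 gives a subspace of $\mathbb R^N$ of codimension at most $G'-1$ on which $|y|\le C|y|_1/\sqrt N$. Let $E$ be its intersection with $\mathbf 1^\perp$. Then $E^\perp$ contains $\mathbf 1$ and has dimension at most $G'$. It is therefore spanned by $G'$ probability vectors close to $\mathbf 1/N$, which we take as $b^1,\dots,b^{G'}$. By (22),
$$F=2\cdot\mathbf 1+\big([-2,2]^N\cap E\big).$$
The generators of $\mathcal Z$ lie in $E$ and satisfy $\sum_k|w_{ki}|\le2$ for each $i$. Hence
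$$\omega_0(\mathcal Z)\le\frac C{\sqrt N}\sum_k|w_k|_1\le C\sqrt N.$$

To bound the width of $F$ from below, let $\Pi$ be the orthogonal projection onto $E$. Let $\gamma'$ be the point nearest to $\gamma$ in $\mathcal K=\{x:\Pi x\in[-4,4]^N\}$. By (18), $\mathbb E|\gamma-\gamma'|\le0.04\sqrt N$. Since $\dim E\ge N/2$, we have $\mathbb E|\Pi\gamma|\ge\sqrt{N/2}\;\mathbb E|\gamma_1|\ge0.56\sqrt N$. Therefore, $\mathbb E|\Pi\gamma'|\ge\sqrt N/2$.

The point $\gamma'-\Pi\gamma'$ lies in $\mathcal K$, so the nearest point property gives $(\gamma-\gamma')\cdot\Pi\gamma'\ge0$. Noting that $\Pi\gamma'/2\in[-2,2]^N\cap E$, we obtain
$$\omega_0(F)\ge\tfrac12\,\mathbb E[\gamma\cdot\Pi\gamma']\ge\tfrac12\,\mathbb E|\Pi\gamma'|^2\ge N/8.$$
The share is thus asymptotically at most $C/\sqrt{G'}$.

To finish, let $G'=\min\{G,\lfloor(n-1)/2\rfloor\}\ge\min\{G,n\}/4$. If $G'=1$, then the simplex instance suffices. Otherwise, we take whichever of the two instances has the smaller bound. □

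Propositions 7 and 8 together show that, among logit instances with $p\ge1/2$ and $\kappa>0$, the worst-case share on at most $n$ parallel legs with at most $G$ types is
$$\Theta\Big(1\big/\sqrt{\min\{G,n\}+\ln n}\Big).$$
Taking $G=n$ shows that it is $\Theta(1/\sqrt n)$ on general networks. The worst order is therefore reached without any connecting itinerary. In these examples, the legs are linked only by customer choice.

# 6 Conclusions

We studied how far AP decomposition can be improved while remaining a sum of dynamic programs over linear combinations of the capacities, with concave terminal values. Under the logit model, pools close a positive share of any gap of order $\sqrt\tau$, which decompositions by flight legs may fail to do. With no-purchase probabilities of at least $1/2$, we found the worst-case share up to absolute constants, both on parallel legs and on general networks. This share vanishes as the network grows, so in the worst case most of the capacity decoupling effect survives every choice of pools, allocations and penalties.

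Our results concern upper bounds for a fixed network with stationary demand as $\tau\to\infty$. They do not address the policies derived from the decompositions or the computational cost of finding the pools. We also leave open the exact coefficient of $\sqrt\tau$ in $Z_{PD}$ when $\nu<1$, and whether the factor $\sqrt p$ in Proposition 7 is necessary.
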